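\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\Pk}{\mathcal{P}_k}

\begin{document}

\title{Dimension-free closed-form estimates for worst-case law invariant
risk measures given higher joint moments of a log-concave or
Student-type distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only the mean and covariance of asset returns are known, every
worst-case law invariant coherent risk measure of a portfolio has a
closed form, because the problem projects exactly onto one dimension.
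That argument does not extend to co-skewness, co-kurtosis or higher
moments. We show that both the projection and the closed form survive
at every even order $k$, up to universal constant factors, provided the
moments are those of a density $f$ on $\R^n$ with $f^{-1/(n+2k)}$ convex.
This covers all log-concave densities and Student densities with at
least $2k$ degrees of freedom. No shape is imposed on the candidate
distributions. In excess of the mean loss, the worst-case risk is then
comparable to the nominal risk plus the $L^k$ deviation of the loss
times a norm of the risk spectrum defined by the $k$th Chebyshev
polynomial. The constants do not depend on the number of assets, the
number of moments, the portfolio or the risk measure. For log-concave
data, a fixed even order and a fixed risk measure, we also obtain an
asymptotically exact result. As the number of assets grows, outside an
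exponentially small set of directions, the worst-case risk is a weighted
sum of mean and standard deviation, and the Markowitz portfolio is
asymptotically optimal among portfolios with the same expected return.
\end{abstract}

\section{Introduction}

A risk manager rarely knows the joint distribution of asset returns, but
can estimate some of its moments. A worst-case risk measure reports the
largest risk compatible with those moments. With means and covariances
alone this number is easy to compute and very large: at tail probability
$2.5\%$ the worst-case Conditional Value-at-Risk (CVaR) lies $6.24$
standard deviations above the mean, against $2.34$ for a normal loss. The
obvious remedy is to supply co-skewness, co-kurtosis and further joint
moments. This paper asks what the worst-case risk then becomes.

For two moments the answer is complete. El Ghaoui et al.\ (2003)
\cite{EOO} found the worst-case Value-at-Risk, and Chen et al.\ (2011)
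\cite{CHZ} treated CVaR. Li (2018) \cite{Li} showed that every law
invariant coherent risk measure has a worst case of the same
mean--standard deviation form, with a coefficient determined by the $L^2$
norms of its spectra. The passage from one loss to a portfolio rests on
the projection property of Popescu (2007) \cite{Pop}: every univariate law
with the right mean and variance is the law of the portfolio loss under
some admissible joint distribution.

For higher moments, the explicit results we know of concern a single
loss. Cornilly et al.\ (2018) \cite{CRV} studied distortion risk measures
with several prescribed moments, and Shao and Zhang (2024) \cite{SZ} gave
closed forms under one absolute central moment; see also \cite{CLM}.
Recent work covers tail probabilities under bounded kurtosis \cite{LHJG},
distorted utilities \cite{LPST}, and a general variational method
\cite{GLWZ}. Applied to the portfolio's own moments, such results give
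upper bounds. They discard almost all entries of the moment tensors, and
a simple example in Section~2 shows that they can overstate the risk by an
arbitrarily large factor. Keeping all entries leads to multivariate moment
problems, for which Bertsimas and Popescu (2005) \cite{BP} proved
NP-hardness from order four on; see \cite{KSW} for a survey. Normal moments
are an easy exception, since the portfolio loss is then independent of the
remaining coordinates and can be replaced freely, as is done in
\cite{DKS}.

Our first result solves the multivariate problem, up to universal
constants, for a large nonparametric class of data. Let $k$ be even, and
suppose the moments up to order $k$ come from a density $f$ on $\R^n$ with
$f^{-1/(n+2k)}$ convex. Write $L$ for the centered portfolio loss under
$f$. Theorem~\ref{thm:main} shows that every law with the first $k$
moments of $L$, after shrinking by a universal factor, is dominated in
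convex order by the portfolio loss under a distribution that matches
\emph{all} the joint moments. It also shows that for every law invariant
coherent risk measure $\rho$, the worst-case risk in excess of the mean is
within universal factors of
\[
\rho(L)+\kappa_k\|L\|_k ,
\]
where $\kappa_k$ depends only on $\rho$ and $k$. Li's correspondence between
general risk measures and CVaR then holds up to a factor of order $k$. The
constants we obtain are far too crude for numerical use. Their content is
that they depend on nothing.

Our second result removes the constants in large markets. For log-concave
data and fixed $k$ and $\rho$, Theorem~\ref{thm:exact} gives the
asymptotically exact worst-case risk of all but an exponentially small
fraction of portfolios. It also identifies an asymptotically optimal
portfolio when only the expected return is constrained. With four moments,
the CVaR coefficient $\sqrt{1/\epsilon-1}$ is replaced by
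$(2/\epsilon-3)^{1/4}$ for $\epsilon<1/2$, so that $6.24$ becomes $2.96$.

The main construction finds, inside the reference distribution, a random
line along which the portfolio loss is independent of the line. Mass can
be rearranged along such lines without changing any joint moment. The
lines come from the transport proof of the Borell--Brascamp--Lieb
inequality, based on McCann's interpolation \cite{McC}. Reducing a
polynomial inequality to lines is also the idea of the localization method
\cite{LS,CW,NSV}. The second result uses the two-copy method for random
projections of Diaconis and Freedman \cite{DF} and Hall and Li \cite{HL}.

Section~2 proves the projection theorem and the closed-form estimate.
Section~3 turns to portfolio choice and proves the asymptotically exact
result.

\section{Analytical Results}

Random variables are defined on an atomless probability space, and
$F_Z^{-1}$ is the quantile function of $Z$. The letters $c$ and $C$ denote
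positive universal constants that may change from line to line. Numbered
constants are universal and fixed.

\begin{defn}
A \emph{spectrum} is a non-decreasing probability density $\phi$ on
$[0,1]$. For a nonempty set $\Phi$ of spectra that is bounded in
$L^2[0,1]$, put
\[
\rho(Z):=\sup_{\phi\in\Phi}\int_0^1\phi(u)F_Z^{-1}(u)\,du,
\qquad D(Z):=\rho(Z)-\E Z .
\]
\end{defn}

These $\rho$ are exactly the real-valued law invariant coherent risk
measures on $L^2$ \cite{Kus,Sha}. The single spectrum
$\epsilon^{-1}\mathbf 1_{[1-\epsilon,1]}$ gives CVaR at tail probability
$\epsilon$. We write $X\cx X'$ if $\E v(X)\le\E v(X')$ for all convex $v$.
Both $\rho$ and $D$ are sublinear, monotone in this order, and Lipschitz in
the quadratic Wasserstein distance.

Write the returns of $n$ assets as $R=\mu-\xi$, where $\mu$ is the mean. The
portfolio $x$ then loses $-\mu^\top x+x^\top\xi$. Fix an even integer
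$k\ge2$ and a centered reference law $P_0$ for $\xi$. Let $\Pk$ be the set
of all laws on $\R^n$ with the same moments as $P_0$ up to total degree
$k$. The worst-case risk of $x$ is $-\mu^\top x+W_k(x)$, where
\begin{equation}\label{eq:W}
W_k(x):=\sup\{\rho(x^\top\xi)\;:\;\xi\sim P\in\Pk\}.
\end{equation}
For $x\neq0$, let $L$ denote $x^\top\xi$ under $P_0$, and let $\sigma$ be
its standard deviation. Call a law, or a variable with that law,
\emph{attainable} if it is the law of $x^\top\xi$ under some $P\in\Pk$. The
univariate relaxation of \eqref{eq:W} is
\[
U_k(x):=\sup\{\rho(X)\;:\;\E X^j=\E L^j,\ j=1,\dots,k\}\;\ge\;W_k(x).
\]
In this notation, Li's theorem \cite{Li} reads
\begin{equation}\label{eq:Li}
W_2(x)=U_2(x)=\sigma\sup_{\phi\in\Phi}\|\phi-1\|_2 .
\end{equation}

For $k=4$ the ratio $U_k/W_k$ is unbounded in general. Take $P_0$ uniform
on $\{-1,1\}^2$ and $x=(1,1)$. The moments force $\E(\xi_i^2-1)^2=0$, so
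$W_4(x)\le2$. The four moments of $L$ alone leave room for a mass of order
$t^{-4}$ at any large $t$, so for CVaR $U_4(x)$ grows like
$\epsilon^{-1/4}$. Some assumption on the data is therefore needed.

\begin{assumption}\label{ass}
The law $P_0$ has a density $f$ such that
$f^{-1/(n+2k)}:\R^n\to(0,\infty]$ is convex.
\end{assumption}

Every log-concave density satisfies this for all $k$, and so does the
multivariate Student density with at least $2k$ degrees of freedom. The
assumption concerns only the source of the moments, not the other members
of $\Pk$. Put $\beta:=2k+1$. By results of Borell and of Brascamp and Lieb
\cite{Bor74,Bor75,BL}, Assumption~\ref{ass} has the following
consequences: $P_0$ has finite moments of every order below $2k$; the
density $g$ of $L$, obtained by integrating $f$ over hyperplanes, has
$g^{-1/\beta}$ convex; and the functions
$t\mapsto\Prob(\pm L>t)^{-1/(2k)}$ are convex.

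We next define the coefficient that replaces the one in \eqref{eq:Li}. Let
$T_d$ be the Chebyshev polynomial of degree $d$.

\begin{defn}\label{def:kappa}
Put $M(s):=T_k(1+|s|)$ and
$\kappa_k:=\sup\{D(Y):\E M(Y)\le2\}$.
\end{defn}

By the rearrangement inequality and Lagrange duality, $\kappa_k$ is the
largest Orlicz norm of $\phi-1$ over $\Phi$. That is, with $\Psi^*$ the
convex conjugate of $M-1$,
\[
\kappa_k=\sup_{\phi\in\Phi}\ \inf_{r>0}\
r\Big(1+\int_0^1\Psi^*\Big(\frac{\phi(u)-1}{r}\Big)du\Big).
\]
The proofs use only Definition~\ref{def:kappa} and some classical facts. We
have $|T_d|\le1$ on $[-1,1]$. A polynomial of degree at most $d$ that is
bounded by $1$ on $[-1,1]$ is bounded by $T_d(|z|)\le(2|z|)^d$ at points
$|z|\ge1$. The function $M$ is convex, with $M(0)=1$ and
$M(s)\ge1+k^2|s|$. Finally, $T_d(\cosh u)=\cosh(du)$ gives
\begin{equation}\label{eq:cheb}
\tfrac12\big(1+\sqrt{s/2}\big)^{2d}\le T_d(1+s)\le
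\big(1+\sqrt{2s}\big)^{2d},\qquad s\ge0 .
\end{equation}

The first lemma is the only place where the dimension appears. It shows
that a definite part of the law of $L$ has the exact projection property.

\begin{lem}\label{lem:lines}
Given Assumption~\ref{ass}, let $t_0<t_1$ satisfy $0<g(t_i)<\infty$. For
$t=(1-\theta)t_0+\theta t_1$ with $\theta\in[0,1]$, define
\[
\tilde g(t):=\big((1-\theta)g(t_0)^{-1/\beta}
+\theta g(t_1)^{-1/\beta}\big)^{-\beta},
\]
and put $\tilde g=0$ outside $[t_0,t_1]$. Let $0\le w\le\tilde g$, and let
$\tau$ be a positive measure on $\R$ with the same moments of orders
$0,\dots,k$ as $w(t)\,dt$. Then $(g-w)(t)\,dt+\tau$ is attainable.
\end{lem}

\begin{proof}
Convexity gives $\tilde g\le g$, which settles the case $n=1$. Let
$m=n-1\ge1$. After a linear change of coordinates, write $\xi=(t,y)$ with
$t=x^\top\xi$ and $y\in\R^m$. Consider the conditional densities
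$f_i:=f(t_i,\cdot)/g(t_i)$, $i=0,1$.

By \cite{McC}, there is a convex function $\psi$ with the following
properties. For each $\theta\in[0,1]$, the map
$y\mapsto y_\theta:=(1-\theta)y+\theta\nabla\psi(y)$ pushes $f_0$ forward to
a density $f_\theta$, which is the given $f_1$ when $\theta=1$. Moreover,
with $\nabla^2\psi$ the Alexandrov Hessian,
\[
f_0(y)=f_\theta(y_\theta)\det\big((1-\theta)I+\theta\nabla^2\psi(y)\big)
\quad\text{for $f_0$-almost every }y .
\]
Since $\det^{1/m}$ is concave on positive semidefinite matrices,
\[
f_\theta(y_\theta)^{-1/m}\ge(1-\theta)f_0(y)^{-1/m}+\theta f_1(y_1)^{-1/m}.
\]
Note that $n+2k=m+\beta$. Assumption~\ref{ass}, followed by H\"older's
inequality with exponents $(m+\beta)/\beta$ and $(m+\beta)/m$, gives
\begin{align*}
f(t,y_\theta)^{-\frac1{m+\beta}}
&\le(1-\theta)\big(g(t_0)f_0(y)\big)^{-\frac1{m+\beta}}
+\theta\big(g(t_1)f_1(y_1)\big)^{-\frac1{m+\beta}}\\
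&\le\big(\tilde g(t)f_\theta(y_\theta)\big)^{-\frac1{m+\beta}} .
\end{align*}
Hence $\tilde g(t)f_\theta\le f(t,\cdot)$ almost everywhere.

Now draw $y$ from $f_0$. For every real $t$, define
$\Lambda(t):=(t,y_\theta)$ with $\theta=(t-t_0)/(t_1-t_0)$. This is a random
affine function of $t$. If $Q_t$ is the law of $\Lambda(t)$, we have shown
that $\int Q_t\,\tilde g(t)\,dt\le P_0$. In particular $\E|\Lambda(t)|^k$ is
finite for two values of $t$, and hence for all. Put
\[
P:=P_0-\int Q_t\,w(t)\,dt+\int Q_t\,\tau(dt).
\]
This is a positive measure. For a polynomial $p$ of degree at most $k$ on
$\R^n$, the function $t\mapsto\E p(\Lambda(t))$ is a polynomial of degree at
most $k$. It therefore has the same integral against $w\,dt$ and $\tau$. So
$P\in\Pk$, and its first marginal is $(g-w)\,dt+\tau$.
\end{proof}

Parallel lines would not be enough. For the uniform law on a cube and the
equally weighted portfolio, a typical chord in any fixed direction moves
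the standardized loss by only $O(n^{-1/2})$.

In Lemmas~\ref{lem:shape}, \ref{lem:lower} and \ref{lem:upper} we impose
Assumption~\ref{ass} and normalize $\sigma=1$. We put $a:=\|L\|_k\ge1$, and
define $q(j)$ for $j>0$ by $\Prob(L>q(j))=e^{-j}$. The next lemma shows that
the movable part can be given length of order $a$.

\begin{lem}\label{lem:shape}
There are universal constants $c_0\in(0,1/2]$ and $c_1>0$ such that, with
$j_0:=2\log(1/c_0)$:
\begin{enumerate}
\item[(a)] $g(0)$, $\Prob(\pm L>0)$ and $\E L^\pm$ are all at least $c_0$;
\item[(b)] $0<q(j)\le q(j')\le2q(j)\,(j'/j)\,e^{j'/(2k)}$ whenever
$j_0\le j\le j'$;
\item[(c)] $a\le Ck$;
\item[(d)] after replacing $x$ by $-x$ if necessary, Lemma~\ref{lem:lines}
applies to
\[
w(t):=c_0(1-t/\ell)^\beta\,\mathbf 1_{[0,\ell]}(t),\qquad\ell:=c_1a .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) As $\beta\ge5$, the function $g^{-1/5}$ is convex, and $g$ is unimodal.
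Take any $t_*$ with $0<g(t_*)<\infty$, and put $h=32/g(t_*)$. Unimodality
and $\int g=1$ give $g(t_*\pm h)\le1/h=g(t_*)/32$. By convexity,
$g(t)\le g(t_*)(h/|t-t_*|)^5$ for $|t-t_*|\ge h$. Thus
\[
1\le\E(L-t_*)^2\le h^2+g(t_*)h^3=33h^2 ,
\]
so $g\le200$ almost everywhere. It follows that
$\E L^\pm=\E|L|/2\ge c_2:=1/1600$. The ranges $L\le c_2/4$ and $L\ge4/c_2$
each contribute at most $c_2/4$ to $\E L^+$. Hence $g\ge c_2^3/16$ at some
positive point, and likewise at some negative point. By unimodality the
same bound holds at $0$. Finally $\Prob(\pm L>0)\ge c_2^2$ by the
Cauchy--Schwarz inequality. Take $c_0=c_2^3/16$.

(b) By (a), $q(j)>0$. The function $H(t)=\Prob(L>t)^{-1/(2k)}$ is convex,
and $1\le H(0)\le e^{j_0/(4k)}$. Therefore
\[
\frac{q(j')}{q(j)}\le\frac{e^{j'/(2k)}-H(0)}{e^{j/(2k)}-H(0)}
\le\frac{j'e^{j'/(2k)}}{j-j_0/2}\le\frac{2j'}{j}\,e^{j'/(2k)} .
\]

(c) For any $j\ge j_0$, part (b) gives
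\begin{equation}\label{eq:mom}
\E(L^+)^k\le q(j)^k\Big(1+\int_j^\infty(2j'/j)^ke^{-j'/2}\,dj'\Big)
\le q(j)^k\big(1+2(4k/j)^k\big).
\end{equation}
Take $j=j_0$ and use Chebyshev's bound $q(j_0)\le e^{j_0/2}$. The same
argument applies to $L^-$.

(d) We may assume $\|L^+\|_k\ge a/2$. Put $j=j_0k$. Then \eqref{eq:mom}
gives $q(j)\ge ca$, and Markov's inequality gives
$q(j+k)\le e^{j_0+1}a\le Ck$. The interval $(q(j),q(j+k))$ has probability
at least $e^{-j}/2$. It therefore contains a point $t_1\ge ca$ with
$e^{-Ck}\le g(t_1)<\infty$. So there is a universal $C_0\ge1$ with
$(c_0/g(t_1))^{1/\beta}\le C_0$. With $t_0=0$ we obtain
\[
\tilde g(\theta t_1)\ge c_0(1+C_0\theta)^{-\beta}\ge c_0(1-C_0\theta)^\beta,
\qquad0\le\theta\le1/C_0 .
\]
Hence $w\le\tilde g$ whenever $\ell\le t_1/C_0$, and this holds for a small
universal $c_1$.
\end{proof}

For nonnegative variables, write $Z\preceq Z'$ if
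$\E(Z-t)^+\le\E(Z'-t)^+$ for all $t\ge0$. For fixed $Z'$, the set of such
$Z$ is convex. For centered variables, $X\cx X'$ holds if and only if
$X^+\preceq X'^+$ and $X^-\preceq X'^-$.

\begin{lem}\label{lem:order}
Let $X$ be centered and $Z\ge0$. If $Z\preceq X^+$, then $D(Z)\le\rho(X)$.
If $Z\preceq X^-$, then $D(-Z)\le\rho(X)$.
\end{lem}

\begin{proof}
In the first case $\E Z\le\E X^+=\E X^-$. For $t\ge0$ we have
$\E(Z-\E Z-t)^+\le\E(X^+-t)^+$, and
\[
\E(\E Z-Z-t)^+\le(\E X^--t)^+\le\E(X^--t)^+ .
\]
So $Z-\E Z\cx X$. In the second case, the same argument applied to $-X$
gives $\E Z-Z\cx X$.
\end{proof}

We now show that every tail permitted by $M$ can be produced while all
joint moments are kept fixed.

\begin{lem}\label{lem:lower}
Let $Y_1,Y_2\ge0$ satisfy $\E M(Y_i)\le2$. There is an attainable $X'$ such
that, however $Y_1$ and $Y_2$ are coupled with $L$,
\[
c(1+L^++aY_1)\preceq X'^+\qquad\text{and}\qquad c(1+L^-+aY_2)\preceq X'^- .
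\]
\end{lem}

\begin{proof}
The statement is symmetric under $x\mapsto-x$, so we may take $w$ as in
Lemma~\ref{lem:shape}(d). We first claim that there is a universal $C_1$
such that every nonnegative polynomial $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:extra}
p(t)\le C_1M(C_1t/a)\int pw\qquad\text{for }|t|\ge1 .
\end{equation}

Put $r(s):=p(\ell s)(1-s)^\beta$, which has degree at most $d=3k+1\le4k$.
Its expansion in Legendre polynomials gives
\[
\max_{[0,1]}r\le(d+1)^2\int_0^1r=\frac{(d+1)^2}{c_0\ell}\int pw=:A .
\]
For $-1/2\le s\le0$ we have $p(\ell s)\le r(s)\le A\,T_d(1+2|s|)$. For
$0\le s\le1/2$ we have $p(\ell s)\le Ae^{2\beta s}$. By \eqref{eq:cheb}, in
both cases $p(\ell s)\le Ae^{16k\sqrt{|s|}}$. Extrapolating $p$ itself from
$[-1/2,1/2]$ gives $p(\ell s)\le Ae^{16k}(4|s|)^k$ for $|s|>1/2$. Together
these bounds yield, for all real $t$ and a universal $C_2\ge1$,
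\[
p(t)\le C\,\frac{k^2}{a}\,(1+u)^{2k}\int pw,\qquad u:=C_2\sqrt{|t|/a}.
\]
If $|t|\ge1$, then $u/(1+u)\ge1/(2\sqrt a)$, and so
\[
\frac{(1+2u)^{2k}}{(1+u)^{2k}}\ge\binom{2k}{2}\Big(\frac u{1+u}\Big)^2
\ge\frac{k^2}{4a}.
\]
Thus $p(t)\le C(1+2u)^{2k}\int pw$, and \eqref{eq:extra} follows from
\eqref{eq:cheb}.

Next let $0<\delta\le1/C_1$ and
$Z_i:=\delta aY_i\mathbf 1\{\delta aY_i\ge1\}$. Let $\tau_0$ be the sum of
the laws of $Z_1$ and $-Z_2$, restricted to $\{|t|\ge1\}$. Since
$\E Y_i\le1/k^2$, we have $\Prob(Z_i>0)\le\delta a/k^2\le C\delta$. Convexity
gives $M(C_1\delta Y_i)\le1+C_1\delta(M(Y_i)-1)$. Therefore
\[
C_1\int M(C_1t/a)\,\tau_0(dt)\le2C_1(C+C_1)\delta\le\tfrac12
\]
for a small universal $\delta$, which we now fix. By \eqref{eq:extra}, the
functional $p\mapsto\int pw-\int p\,d\tau_0$ is strictly positive on nonzero
nonnegative polynomials of degree at most $k$. Its Hankel matrix is thus
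positive definite. By the solution of the truncated Hamburger problem
\cite{CF}, it is represented on polynomials of degree at most $k$ by a
positive measure $\tau_1$.

Lemma~\ref{lem:lines} with $\tau=\tau_0+\tau_1$ gives an attainable $X''$
whose law is at least $\tau_0$. In particular $Z_1\preceq X''^+$ and
$Z_2\preceq X''^-$. Let the law of $X'$ be the equal mixture of the laws of
$L$ and $X''$. It is attainable because $\Pk$ is convex. By Jensen's
inequality the constant $c_0$ satisfies $c_0\preceq L^+$. Since
$(z/2-t)^+\le(z-t)^+/2$ for $t\ge0$, each of $c_0/2$, $L^+/2$ and $Z_1/2$ is
$\preceq X'^+$. So is their average $(c_0+L^++Z_1)/6$. As
$\delta aY_1\le1+Z_1$, the first assertion follows. The second is proved in
the same way.
\end{proof}

Conversely, the portfolio's own moments already rule out every heavier
tail.

\begin{lem}\label{lem:upper}
Let $X$ have the same first $k$ moments as $L$. Then $X$ and $L$ can be
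coupled with a variable $Y\ge0$ such that $\E M(Y)\le2$ and
$X^+\le C(1+L^++aY)$. The same holds for $X^-$ and $L^-$.
\end{lem}

\begin{proof}
Put $Q(j):=F_X^{-1}(1-e^{-j})$. We claim that
\begin{equation}\label{eq:quant}
Q(j)\le C\big(1+q(j)^++aj^2/k^2\big),\qquad0<j\le k .
\end{equation}
For $j\le j_0$ this follows from Chebyshev's inequality. Let
$j_0\le j\le k$, and define
\[
t:=q(j),\qquad A:=256\max\{a,\;tk^2/j^2\},\qquad
p(y):=1+T_k\Big(1+\frac{y-t}A\Big).
\]
Since $k$ is even, $p\ge0$ on $\R$. We bound $\E p(L)-1$ on three ranges.

The range $t-2A\le L\le t$ contributes at most $1$. If $L<t-2A$, then
$|1+(L-t)/A|\le|L|/A$, so this range contributes at most $(2a/A)^k\le1$. If
$L=q(j')$ with $j'>j$, then Lemma~\ref{lem:shape}(b) gives
$2q(j')/A\le(j'/(8k))^2e^{j'/(2k)}$. Hence, by \eqref{eq:cheb},
\[
T_k\Big(1+\frac{q(j')-t}A\Big)\le
\Big(1+\frac{j'}{8k}\,e^{j'/(4k)}\Big)^{2k}\le e^{3j'/4}.
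\]
Integrating against $e^{-j'}dj'$ shows that the range $L>t$ contributes at
most $4$. Thus $\E p(X)=\E p(L)\le7$.

For $y\ge t+200Aj^2/k^2$, we get from \eqref{eq:cheb} and $1\le j\le k$ that
\[
p(y)\ge\tfrac12(1+10j/k)^{2k}\ge\tfrac12\,11^{2j}\ge7e^j .
\]
Markov's inequality gives $Q(j)\le t+200Aj^2/k^2$, which proves
\eqref{eq:quant}.

Let $J$ be standard exponential, and realize $X=Q(J)$ and $L=q(J)$. Put
\[
Y:=\frac1{96}\Big(\frac{J^2}{k^2}\mathbf 1\{J\le k\}
+\frac{X^+}a\mathbf 1\{J>k\}\Big).
\]
Then $X^+\le C(1+L^++aY)$. On $\{J\le k\}$, \eqref{eq:cheb} gives
$M(3Y)\le e^{J/2}$. It also gives
\begin{equation}\label{eq:far}
M(z/32)\le\big(1+\tfrac14\sqrt{|z|}\big)^{2k}\le
\begin{cases}e^k,&|z|\le4,\\|z|^k,&|z|>4.\end{cases}
\end{equation}
Therefore $\E M(3Y)\le2+e^k\Prob(J>k)+\E|X/a|^k=4$, and convexity yields
$\E M(Y)\le2$. For the negative parts, replace $x$ by $-x$.
\end{proof}

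The last two lemmas describe the same tails, and the main result follows.

\begin{thm}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let
$n\ge1$, let $k\ge2$ be even, let $P_0$ satisfy Assumption~\ref{ass}, and
let $x\ne0$.
\begin{enumerate}
\item[(i)] For every $X$ with the same first $k$ moments as $L$, there is
an attainable $X'$ with $cX\cx X'$.
\item[(ii)] For every law invariant coherent risk measure $\rho$ on $L^2$,
\[
c\big(\rho(L)+\kappa_k\|L\|_k\big)\le W_k(x)\le U_k(x)\le
C\big(\rho(L)+\kappa_k\|L\|_k\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By homogeneity we may take $\sigma=1$. For (i), apply
Lemma~\ref{lem:upper} to both tails of $X$, and then
Lemma~\ref{lem:lower}. This gives an attainable $X'$ with
$cX^\pm\preceq X'^\pm$. Both variables are centered, so $cX\cx X'$.

For the lower bound in (ii), $P_0\in\Pk$ gives $W_k(x)\ge\rho(L)$. Let
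$\E M(Y)\le2$. Lemma~\ref{lem:lower} with $Y_1=Y^+$ and $Y_2=Y^-$, together
with Lemma~\ref{lem:order}, gives
\[
ca\,D(Y)\le D(caY^+)+D(-caY^-)\le2\rho(X')\le2W_k(x).
\]
Taking the supremum over $Y$ yields $W_k(x)\ge ca\kappa_k$.

For the upper bound, let $X$ have the first $k$ moments of $L$. By
Lemma~\ref{lem:upper} we can write $X^+=C(Z_1+Z_2+aZ_3)$, where
\[
0\le Z_1\le c_0,\qquad0\le Z_2\le L^+,\qquad0\le Z_3\le Y .
\]
Then $Z_1\preceq L^+$, $Z_2\preceq L^+$ and $\E M(Z_3)\le2$. By
Lemma~\ref{lem:order}, $D(X^+)\le C(2\rho(L)+a\kappa_k)$. Since $M$ is
even, the same bound holds for $D(-X^-)$. Finally,
$\rho(X)\le D(X^+)+D(-X^-)$.
\end{proof}

Part (i) is the projection property up to a constant. It says that, under
Assumption~\ref{ass}, the $\binom{n+k}{k}-1$ joint moments improve on the
portfolio's own $k$ moments by at most a universal scale factor. As it is
stated in convex order, it applies also to expected convex losses and to
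law invariant convex risk measures that are not coherent.

Part (ii) is fully explicit for CVaR at a tail probability
$\epsilon\le1/2$. Let $s\ge0$ solve $M(s)=1+1/\epsilon$. Taking
$Y=s\mathbf 1_B$ with $\Prob(B)=\epsilon$ gives $\kappa_k\ge s/2$. If
$\E M(Y)\le2$, Jensen's inequality bounds both the CVaR of $Y$ and $\E|Y|$
by $s$, so $\kappa_k\le2s$. Hence $W_k(x)$ is within universal factors of
\[
\mathrm{CVaR}_\epsilon(L)+\|L\|_k\Big(\cosh
\frac{\operatorname{arccosh}(1+1/\epsilon)}{k}-1\Big).
\]
The bracket has order $\epsilon^{-1/k}$ when $k\le\log(1/\epsilon)$, and
order $\log^2(1/\epsilon)/k^2$ for larger $k$. For example, suppose $1-L$ is
standard exponential, so that the nominal loss never exceeds $1$. Then
$\|L\|_k$ has order $k$. The number of moments needed to bring the worst
case down to the nominal order is therefore of order $\log^2(1/\epsilon)$.

For a fixed number of moments the formula can be simplified to one that has
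the shape of \eqref{eq:Li}. Put
\[
\bar\kappa_k:=\sup_{\phi\in\Phi}\|\phi-1\|_{k/(k-1)}
=\sup\{D(Y):\|Y\|_k\le1\}.
\]

\begin{cor}\label{cor:simple}
\begin{enumerate}
\item[(a)] Given Assumption~\ref{ass},
\[
c\,\sigma\bar\kappa_k\le W_k(x)\le\|L\|_k\,\bar\kappa_k
\le Ck\,\sigma\bar\kappa_k .
\]
\item[(b)] For each $\rho$ and $k$ there is $\epsilon'\in(0,1]$ such that,
for all $n$, all $x$ and all $P_0$ satisfying Assumption~\ref{ass}, the
values of $W_k(x)$ for $\rho$ and for $\mathrm{CVaR}_{\epsilon'}$ differ by
a factor of at most $Ck$.
\item[(c)] Suppose instead that $P_0$ is the law of $F+S\eta$. Here $\eta$
is centered and satisfies Assumption~\ref{ass}, and the pair
$(F,S)\in\R^n\times[0,\infty)$ is independent of $\eta$, has finite $k$th
moments, and satisfies $\E F=0$. Then
\[
c\,\E S\,\|x^\top\eta\|_2\,\bar\kappa_k\le W_k(x)\le\|L\|_k\,\bar\kappa_k .
\]
\end{enumerate}
\end{cor}

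\begin{proof}
(a) The upper bounds follow from H\"older's inequality and
Lemma~\ref{lem:shape}(c). For the lower bound take $\sigma=1$, let
$\|Y\|_k\le1$, and put $Y_0=Y\mathbf 1\{|Y|\le4\}$. Since
$c_0(Y_0+4)/8\preceq L^+$, Lemma~\ref{lem:order} gives $D(Y_0)\le C\rho(L)$.
By \eqref{eq:far}, $D(Y-Y_0)\le32\kappa_k$. As $a\ge1$, we get
$\bar\kappa_k\le C(\rho(L)+a\kappa_k)$, and Theorem~\ref{thm:main} applies.

(b) The coefficient $\bar\kappa_k$ of $\mathrm{CVaR}_\epsilon$ is continuous
in $\epsilon$ and takes every value in $[0,\infty)$. Choose $\epsilon'$ to
match the coefficient of $\rho$, and use (a).

(c) Replace $\eta$ by any $\eta'$ that has the same moments up to order $k$
and is independent of $(F,S)$. The resulting law belongs to $\Pk$.
Conditioning on $\eta'$ gives $\E S\cdot x^\top\eta'\cx x^\top(F+S\eta')$.
Now apply (a) to $\eta$. The upper bound is again H\"older's inequality.
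\end{proof}

For $k=2$, the level in (b) is Li's $\epsilon'=1/\sup_\Phi\int\phi^2$. Part
(c) allows arbitrary factors $F$ and a random volatility $S$. Its two
bounds are comparable whenever the term $S\eta$ accounts for a fixed share
of $\|L\|_k$, in the sense of the displayed inequality.

\section{Robust Portfolio Optimization}

Let $\mathcal X\subset\R^n$ be a compact set of portfolios with the same
expected return. Minimizing worst-case risk over $\mathcal X$ means solving
\begin{equation}\label{eq:port}
\min_{x\in\mathcal X}\ W_k(x).
\end{equation}
Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:simple}(a) hold for all
$x$ with the same constants, which gives the following.

\begin{cor}\label{cor:port}
Given Assumption~\ref{ass}, a minimizer over $\mathcal X$ of the convex
function $\rho(x^\top\xi)+\kappa_k\|x^\top\xi\|_k$, evaluated under $P_0$,
solves \eqref{eq:port} within a universal factor. A minimum variance
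portfolio in $\mathcal X$ solves it within a factor $Ck$, for all $\rho$ at
once.
\end{cor}

We now look for exact values when $n$ is large and $P_0$ is log-concave.
Let $G$ be standard normal, and define
\[
\gamma_k:=\sup\{\rho(X):\E X^j=\E G^j,\ j=1,\dots,k\}.
\]
This coefficient is computed once, from a univariate problem.

We need two known facts about log-concave vectors $\xi$ in $\R^n$. First,
for every polynomial $p$ of degree at most $r$ and every $s\ge1$,
\begin{equation}\label{eq:CW}
\|p(\xi)\|_s\le C(r,s)\,\|p(\xi)\|_1 ,
\end{equation}
with a constant that depends neither on $n$ nor on the law of $\xi$
\cite{Bou,CW}. Second, if $\xi$ has mean zero and identity covariance, then
$|\xi|/\sqrt n\to1$ in probability as $n\to\infty$, uniformly over such laws
\cite{Kla}.

\begin{lem}\label{lem:random}
For each $n$, let $P_0$ be a centered log-concave law on $\R^n$ with
identity covariance. Let $\Pi_r$ be the orthogonal projection in $L^2(P_0)$
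onto polynomials of degree at most $r$, and let $\Gamma\sim N(0,I/n)$. Let
$v:\R\to\R$ be measurable with polynomial growth, and suppose that
$\E[v(G)G^j]=0$ for $0\le j\le r$. Then
\[
\E_\Gamma\big\|\Pi_r\,v(\Gamma^\top\xi)\big\|^2_{L^2(P_0)}\to0
\qquad(n\to\infty).
\]
\end{lem}

\begin{proof}
Put $s=|\xi|/\sqrt n$. For fixed $\xi\ne0$, the variable
$G_\xi:=\Gamma^\top\xi/s$ is standard normal. Expand in the orthonormal
Hermite polynomials $H_j$:
\[
v(\Gamma^\top\xi)=\sum_jb_j(s)H_j(G_\xi),\qquad b_j(s)=\E[v(sG)H_j(G)] .
\]
Each $b_j$ is continuous on $(0,\infty)$, and $b_j(1)=0$ for $j\le r$. The
function $B(s):=(\sum_jb_j(s)^2)^{1/2}$ is bounded by a polynomial in $s$.
Define
\[
u(\xi):=\mathbf 1\{s\ge1/2\}\sum_{j>r}b_j(s)H_j(G_\xi).
\]
We know that $s\to1$ in probability, and by \eqref{eq:CW} each moment of $s$
is bounded in $n$. Hence
\[
\E_\Gamma\|v(\Gamma^\top\xi)-u\|^2\le
\sum_{j\le r}\E\,b_j(s)^2+\E\big[B(s)^2\mathbf 1\{s<1/2\}\big]\to0 .
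\]

It remains to treat $\Pi_ru$. Let $K$ be the kernel of $\Pi_r$, and let
$\xi'$ be an independent copy of $\xi$, with $s'=|\xi'|/\sqrt n$. Then
\[
\E_\Gamma\|\Pi_ru\|^2=\E\big[K(\xi,\xi')\,\E_\Gamma[u(\xi)u(\xi')]\big].
\]
The correlation of $G_\xi$ and $G_{\xi'}$ is $\omega=\xi^\top\xi'/(nss')$,
and $\E_\Gamma[H_i(G_\xi)H_j(G_{\xi'})]=\delta_{ij}\omega^j$. So
\[
|\E_\Gamma[u(\xi)u(\xi')]|\le B(s)B(s')\,|4\xi^\top\xi'/n|^{r+1}.
\]
By \eqref{eq:CW}, applied to the log-concave vector $(\xi,\xi')$, each
moment of $\xi^\top\xi'/\sqrt n$ is bounded in $n$. The right side therefore
has $L^2$ norm $O(n^{-(r+1)/2})$. Also $\E K(\xi,\xi')^2$ is the rank of
$\Pi_r$, which is at most $(n+1)^r$. The Cauchy--Schwarz inequality gives
$\E_\Gamma\|\Pi_ru\|^2=O(n^{-1/2})$.
\end{proof}

Call a function $h$ \emph{admissible} if it is bounded, $\inf h>-1$, and
$\E[h(G)G^j]=0$ for $0\le j\le k$. Let $\lambda_h$ be the law with density
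$1+h$ with respect to $N(0,1)$. It has the first $k$ normal moments.

\begin{lem}\label{lem:dense}
Let $k\ge4$ be even. Suppose $\lambda$ has the normal moments of orders below
$k$, and its $k$th moment is at most $\E G^k$. Then $\lambda$ is a limit, in
the quadratic Wasserstein distance, of laws $\lambda_h$ with $h$ admissible.
\end{lem}

\begin{proof}
Let $\Delta\ge0$ be the deficit in the $k$th moment. For large $i$,
condition $\lambda$ on $[-i,i]$, convolve with the uniform law on
$[-1/i,1/i]$, and mix in the uniform law on $[i,i+1]$ with weight
$\Delta/i^k$. The resulting laws $\lambda^i$ have bounded densities with
compact support. They converge weakly to $\lambda$, and their first $k$
moments converge to the normal ones.

Fix $\delta\in(0,1)$. The moment errors of $(1-\delta)\lambda^i+\delta N(0,1)$
can be removed, keeping total mass one, by adding
$p_i(t)\mathbf 1_{[-1,1]}(t)\,dt$. Here $p_i$ is a polynomial of degree at
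most $k$ whose coefficients tend to zero. For large $i$ the result is
$\lambda_h$ with $h$ admissible. Letting $i\to\infty$ and then $\delta\to0$
gives weak convergence to $\lambda$. All second moments equal one, so the
convergence also holds in the quadratic Wasserstein distance.
\end{proof}

\begin{thm}\label{thm:exact}
Fix an even $k\ge4$, a law invariant coherent risk measure $\rho$ on $L^2$,
and $\delta>0$. There are $n_0$ and $b>0$ such that the following holds for
every $n\ge n_0$ and every centered log-concave $P_0$ on $\R^n$ with
nonsingular covariance $\Sigma$. For all unit vectors $\theta$ outside a set
of uniform probability at most $e^{-bn}$, the portfolio
$x=\Sigma^{-1/2}\theta$, which has unit variance, satisfies
\[
\gamma_k-\delta\ \le\ \inf\{W_k(y):y^\top\Sigma x=1\}\ \le\ W_k(x)\ \le\
\gamma_k+\delta .
\]
\end{thm}

\begin{proof}
By a linear change of coordinates take $\Sigma=I$. If $\rho$ is the
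expectation, then $W_k=0=\gamma_k$. Otherwise $D(\mathbf 1_B)>0$ when
$\Prob(B)=1/2$. Lemmas~\ref{lem:shape}(a) and \ref{lem:order}, together with
\eqref{eq:Li}, then give
\begin{equation}\label{eq:equiv}
c_0D(\mathbf 1_B)\,|y|\le W_k(y)\le\bar\kappa_2\,|y|,\qquad y\in\R^n .
\end{equation}
Put $V(\theta):=\inf\{W_k(y):y^\top\theta=1\}$. By \eqref{eq:equiv}, the
infimum may be restricted to $|y|\le A$, where $A$ depends only on $\rho$.

Take any sequence of laws $P_0$ as in the statement with $n\to\infty$, and
put $\theta=\Gamma/|\Gamma|$. This vector is uniform on the sphere, and
$|\Gamma|\to1$. We show that $V(\theta)$ and $W_k(\theta)$ tend to
$\gamma_k$. Limits of random quantities are in probability with respect to
$\Gamma$.

We begin with the upper bound. Lemma~\ref{lem:random}, with $r=0$ and
$v(t)=t^j-\E G^j$, shows that the first $k$ moments of $\theta^\top\xi$ tend
to the normal ones. Any sequence of univariate laws whose first $k$ moments
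do so has a subsequence converging, in the quadratic Wasserstein distance,
to a law $\lambda$ as in Lemma~\ref{lem:dense}. That lemma and the
continuity of $\rho$ give $\rho(\lambda)\le\gamma_k$. Hence
$W_k(\theta)\le U_k(\theta)\le\gamma_k+o(1)$.

For the lower bound, fix an admissible $h$ and write $N=\Gamma^\top\xi$. Let
$\E_0$ denote expectation under $P_0$. By \eqref{eq:CW}, every polynomial $p$
of degree at most $k$ satisfies
\[
|\E_0[p(\xi)h(N)]|\le C(k,2)\,\|\Pi_kh(N)\|_2\,\|p(\xi)\|_1 .
\]
By the Hahn--Banach theorem there is $e\in L^\infty(P_0)$ such that
\[
\E_0[p(\xi)(h(N)+e(\xi))]=0\ \text{ for all such }p,\qquad
\|e\|_\infty\le C(k,2)\,\|\Pi_kh(N)\|_2 .
\]
Lemma~\ref{lem:random} gives $\|e\|_\infty\to0$. Since $\inf h>-1$, with
probability tending to one the measure
\[
P:=(1+h(N)+e)\,P_0
\]
is positive, and it then belongs to $\Pk$.

Fix a partition of $\R$ into finitely many nondegenerate intervals. For one
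such interval $I$, put $\alpha_I=\lambda_h(I)>0$ and
$m_I=\int_It\,\lambda_h(dt)$. Apply Lemma~\ref{lem:random} with $r=1$ to
\[
v(t)=(1+h(t))\mathbf 1_I(t)-\alpha_I-m_It .
\]
The functions $1,\xi_1,\dots,\xi_n$ are orthonormal under $P_0$, and
$\|e\|_\infty\to0$. We therefore obtain
\[
P(N\in I)\to\alpha_I,\qquad
\big|\E_P[\xi\,\mathbf 1\{N\in I\}]-m_I\Gamma\big|\to0 .
\]
Let $y^\top\theta=1$ and $|y|\le A$, so that $y^\top\Gamma=|\Gamma|\to1$.
Under $P$, take the conditional expectation of $y^\top\xi$ given the
interval that contains $N$. Uniformly in $y$, its law tends to the discrete
law $\lambda'$ that puts mass $\alpha_I$ at $m_I/\alpha_I$. Conditioning does
not increase $\rho$, so $V(\theta)\ge\rho(\lambda')-o(1)$. For a fine
partition, $\rho(\lambda')$ is arbitrarily close to $\rho(\lambda_h)$. By
Lemma~\ref{lem:dense}, the latter can be made arbitrarily close to
$\gamma_k$. Thus $V(\theta)\ge\gamma_k-o(1)$.

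The sequence of laws was arbitrary. So for all large $n$, uniformly in
$P_0$, the inequalities
$\gamma_k-\delta/2\le V(\theta)\le W_k(\theta)\le\gamma_k+\delta/2$ hold on
at least half of the sphere. The functions $W_k$ and
$1/V(\theta)=\sup\{y^\top\theta:W_k(y)\le1\}$ are sublinear. By
\eqref{eq:equiv}, $W_k$ and $V$ are therefore Lipschitz on the sphere, with a
constant depending only on $\rho$. L\'evy's inequality \cite{MS} states that
the $t$-neighborhood of a set of probability at least $1/2$ on the sphere
has probability at least $1-2e^{-cnt^2}$. This completes the proof.
\end{proof}

For such a portfolio the worst-case risk is
$-\mu^\top x+(\gamma_k\pm\delta)\sqrt{x^\top\Sigma x}$, which is Li's formula
with a new coefficient. The theorem also solves an optimization problem.
Suppose the mean return vector is a positive multiple of
$\Sigma^{1/2}\theta$. Then $x$ is proportional to the Markowitz portfolio
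$\Sigma^{-1}\mu$, and $y^\top\Sigma x=1$ says that $y$ has the same expected
return as $x$. So for all but an exponentially small fraction of directions
of $\Sigma^{-1/2}\mu$, no portfolio with that return improves on Markowitz
by more than $2\delta$ of its standard deviations.

For CVaR with $\epsilon<1/2$, the classical Chebyshev--Markov argument gives
\[
\gamma_4=(2/\epsilon-3)^{1/4}.
\]
Indeed, call the right side $t$, so that $t>1$, and put
$K(z)=1+tz+(t^2-1)(z^2-1)/2$. If $X$ has the first four normal moments, then
$\E K(X)^2=K(t)=1/\epsilon$. The function $(K^+)^2$ is convex. Jensen's
inequality on the upper tail gives $K(\mathrm{CVaR}_\epsilon(X))\le K(t)$,
and hence $\mathrm{CVaR}_\epsilon(X)\le t$. Equality holds for the
three-point quadrature law with a node at $t$, whose weight there is
$1/K(t)=\epsilon$.

\section{Concluding Remarks}

For moments of a log-concave or Student-type density in the sense of
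Assumption~\ref{ass}, the projection property and Li's closed form extend to
every even order up to universal constants. For log-concave data and most
portfolios in a large market, the closed form extends with an
asymptotically exact coefficient. Higher moments reduce worst-case tail risk
substantially. For these data, however, the reduction is already delivered
by the moments of the portfolio itself, up to a constant factor.

We have not determined the best constant in Theorem~\ref{thm:main}(i), even
for $k=4$. For a given portfolio, Lemma~\ref{lem:lines} supplies a lower
bound through a univariate moment problem, and that bound involves none of
our crude constants. Theorem~\ref{thm:exact} does not say whether a
particular direction is exceptional, and its optimality statement does not
cover constraints such as a ban on short sales.

\end{document}
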